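# ITERATED-LOGARITHM RATES FOR THE CLASSIFIER OF JOINTLY TRAINED SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one softmax attention layer is trained together with a three-factor output head, the classifier is known to converge in direction after a low-loss checkpoint. We determine how slow this convergence can be, for exponential and logistic losses, under gradient flow and sufficiently small fixed-step gradient descent. Write $\log_k$ for the $k$-fold logarithm. For every $m\ge1$, we construct $13(m+1)$ samples of twelve tokens, and low-loss initializations, for which the directional error at time $T$ is asymptotic to $1/\log_{m+2}T$. For each fixed query–key width, a version of the construction in a larger token dimension has this rate on an open set of initializations. Conversely, every low-loss trajectory on $n$ samples of $s$ tokens has error $O(1/\log_{ns+3}T)$. With twelve tokens, the worst-case time to reach a given accuracy is therefore a tower of exponentials of height $\Theta(n)$. If the query and key matrices are square and their initial Gram difference is definite, the error is instead at most a negative power of $\log\log T$.

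## 1 INTRODUCTION

An implicit-bias theorem identifies the predictor reached after infinite training. What it says about a finite run depends on the rate of convergence. In separable logistic regression, the direction converges at an essentially logarithmic rate (Soudry et al., 2018). For nonlinear networks, the general convergence theorems use o-minimal gradient inequalities and leave the rate unspecified (Ji & Telgarsky, 2020; Cai et al., 2025).

Anonymous (2026), cited below as [S], proves such a theorem for the model

$$h_i=X_i^\top\operatorname{softmax}\big(X_iKQ^\top q_i/\sqrt d\big),\qquad f_i=h_i^\top VWa,$$

with all five factors trained. Once the loss is small, the direction $u$ of $VWa$ converges to the hard-margin direction $u_\infty$ of the limiting features. The loss decays like $1/T$ up to logarithmic factors, but no rate is given for $u$. We ask which rate can be added to that theorem.

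### 1.1 Main Results

We keep the hypotheses of Part I of [S]: exponential or logistic loss, a low-loss checkpoint, and gradient flow or a sufficiently small fixed step.

**Lower bound.** No fixed number of logarithms suffices. For every $m\ge1$, Theorem 4.1 gives data and initializations with

$$\|u(T)-u_\infty\|\sim\frac1{\log_{m+2}T}.$$

The margin of these trajectories converges to its global maximum. The data are specially constructed, and the initial head is large. The initializations form an open set for narrow query and key matrices. For square matrices they are rank deficient.

**Upper bounds.** On every training set, $ns+3$ logarithms suffice (Theorem 5.1), so the worst-case number is linear in $n$ when $s=12$. The margin gap is always $o(1/\log\log T)$, and the exponent one in this bound is optimal. Square factors with a definite initial Gram difference give the directional rate $O((\log\log T)^{-b})$ for some $b>0$ (Theorem 5.3).

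## 2 RELATED WORK

**Directional convergence and its rate.** Lyu & Li (2020) establish margin growth for homogeneous networks, and Ji & Telgarsky (2020) prove directional convergence. Cai et al. (2025) cover nearly homogeneous networks, and Do et al. (2026) cover gradient flows of all definable $C^1$ potentials. Smorodinsky et al. (2026) prove a $\Theta(1/\log T)$ rate for the robustness margin of a two-neuron ReLU network. For attention, Tarzanagh et al. (2023) and Sheen et al. (2024) study token separation, and Vasudeva et al. (2025) obtain rates with adaptive steps on structured data. The closest work is [S]. We use its dissipation and growth estimates as cited results.

**Growth forced by a factorization.** Razin & Cohen (2020) use a determinant constraint to force one entry of a factorized matrix to grow as another shrinks. Khachiyan's semidefinite example iterates $2\times2$ constraints to obtain repeated squaring (see Pataki & Touzov, 2024). Our construction draws on both ideas and places a softmax exponential between successive constraints. It also uses the classical rational quadratic parametrization of a circular arc.

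**Gradient inequalities with exponentials.** Kurdyka (1998) supplies a desingularizing function for definable potentials. Flat functions such as $e^{-1/x^2}$ show that it need not be a power (see Bégout et al., 2015). Łojasiewicz inequalities involving iterated exponentials are known in Pfaffian geometry (Gabrielov, 2003; Lion et al., 2003; Vorobjov, 2026). We need a gradient inequality on an unbounded domain. Its proof adapts Rosenlicht's (1983) counting of growth scales in Hardy fields and Wilkie's (1996) use of nonsingular exponential systems. The use of imbalance to bound factor gradients from below is familiar from linear networks (Min et al., 2021).

## 3 PRELIMINARIES

### 3.1 Model and margins

Sample $i\in[n]$ has tokens $X_i\in\mathbb R^{s\times d}$, a query $q_i\in\mathbb R^d$, and a label $y_i=\pm1$. The parameters are

$$A=(Q,K),\quad Q,K\in\mathbb R^{d\times d_0},\qquad V\in\mathbb R^{d\times d_1},\quad W\in\mathbb R^{d_1\times d_2},\quad a\in\mathbb R^{d_2},$$

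with $d_0\le d$. The model of [S] has $d_0=d$. A column that vanishes in both $Q$ and $K$ stays zero during training, so every narrower model embeds in the square one. Put

$$M=KQ^\top/\sqrt d,\qquad h_i=X_i^\top\operatorname{softmax}(X_iMq_i),\qquad v=VWa,\qquad \mathcal L=\frac1n\sum_i\ell(y_ih_i^\top v).$$

The direction, sample scores and margin are

$$u=v/\|v\|,\qquad F_i=y_ih_i^\top u,\qquad \gamma=\min_iF_i.$$

Matrix norms are Frobenius norms. As in [S], let

$$r=\tfrac13\big(\|V\|^2+\|W\|^2+\|a\|^2\big),\qquad \tau=\log r,\qquad \Psi=\ell^{-1}(n\mathcal L)/r^{3/2}.$$

Let $\pi$ be the probability vector with $\pi_i\propto-\ell'(y_ih_i^\top v)$, and define

$$g_A=\sum_i\pi_i\nabla_AF_i,\qquad g_u=(I-uu^\top)\sum_i\pi_iy_ih_i.$$

The symbols $\log_k$ and $\exp_k$ always denote $k$-fold iterates.

### 3.2 Training assumptions and known estimates

**(A1)** The loss is $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$.

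**(A2)** At time zero, $n\mathcal L<\ell(0)$.

**(S1)** Training uses gradient flow, or gradient descent (GD) with a fixed step $\eta$ below a threshold depending on the data and initialization.

For GD, $T$ is $\eta$ times the number of steps. A subscript $\tau$ denotes a derivative in $\tau$ for the flow and a forward difference quotient for GD. Appendix A extracts the following statement from [S].

**Proposition 3.1 (Dissipation estimates).** *Under (A1), (A2) and (S1),*

$$r\uparrow\infty,\qquad \Psi\uparrow\gamma_\infty>0,\qquad u\to u_\infty,\qquad \tau\sim\tfrac23\log_2T,$$

*and $\|A\|=O(r^\vartheta)$ for some $0<\vartheta<1/2$. The Gram differences $Q^\top Q-K^\top K$, $V^\top V-WW^\top$ and $W^\top W-aa^\top$ are constant under the flow and change by $O(\eta)$ in total under GD. Once $r\ge1$, a GD step increases $\tau$ by at most one, and there is a quantity $\mathcal E\ge0$ such that*

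$$\Psi_\tau\gtrsim\mathcal E,\qquad \|u_\tau\|^2+\|g_u\|^2+r\|g_A\|^2\lesssim\mathcal E,\tag{1}$$

$$0\le\gamma-\Psi\lesssim r^{-1},\qquad \sum_i\pi_i(F_i-\gamma)^2\lesssim r^{-2}.\tag{2}$$

*The constants in (1)–(2) depend only on the data, the widths, a positive lower bound on $\Psi(0)$, and an upper bound on the two head Gram differences.*

By (1) and Cauchy–Schwarz, for $T\le T'$ with $r(T)\ge1$,

$$\|u(T')-u(T)\|^2\lesssim\big(\tau(T')-\tau(T)\big)\big(\Psi(T')-\Psi(T)\big).\tag{3}$$

## 4 PART I: CONVERGENCE AT ANY ITERATED-LOGARITHM RATE

### 4.1 The lower bound

**Theorem 4.1 (Exact slow rates).** *Let $m,d_0,d_1,d_2\ge1$ and $d=2m+d_0+3$. There is a training set with $s=12$ and $n=O(dd_0)$, and a nonempty open set of initializations satisfying (A2), with the following property. Under (A1) and (S1), every trajectory from this set satisfies*

$$\lim_{T\to\infty}\|u(T)-u_\infty\|\,\log_{m+2}T=1.$$

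*Its limiting margin is $\gamma_\infty=1$, the supremum of $\gamma$ over all parameters. For $d_0=1$, one can take $n=13(m+1)$.*

Reaching accuracy $\epsilon$ thus takes time $\exp_{m+2}((1+o(1))/\epsilon)$. Padding $Q$ and $K$ with zero columns gives the same trajectories in the square model of [S].

### 4.2 The training set

We describe $d_0=1$; Appendix C treats larger widths. Name an orthonormal basis of $\mathbb R^d$ as $e_1,e_2,b_0,\dots,b_m,c_0,\dots,c_m$. Write

$$u=\varrho(\cos\theta\,e_1+\sin\theta\,e_2)+u',\qquad u'\perp e_1,e_2,\qquad \varrho=\sqrt{1-\|u'\|^2}.$$

Three families of entries of $M$ will be large, small and of unit size, respectively:

$$L_j=b_0^\top Mc_j,\qquad S_j=b_{j+1}^\top Mc_j\ \ (j<m),\qquad U_j=b_j^\top Mc_j.$$

Since $M$ has rank at most one,

$$L_0=U_0,\qquad L_{j+1}S_j=L_jU_{j+1}.\tag{4}$$

A sample is specified by an index $j$, a sign $\sigma$, and vectors $w_0,w_1,w_2$. Its query is $\sigma c_j$. Its twelve tokens, counted with multiplicity, are

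$$t+w_0\pm w_1\pm w_2,\qquad t\in\Big\{2e_1,\ \ \tfrac12e_1\pm\big(\tfrac{\sqrt3}2e_2+\sigma c_j\big)\Big\}.$$

All labels are $+1$. Negating the label, tokens and query of a sample leaves the loss unchanged, so any labeling can be arranged.

The table lists the samples. Each anchor occurs with both signs $\sigma$, and the other samples have $\sigma=+1$. In the second row, $e$ ranges over all basis vectors except $e_1,e_2$. The last column defines a function $G_i$ for use in the proof.

| Sample | Index | $w_0$ | $w_1$ | $w_2$ | $G_i$ |
|---|---|---|---|---|---|
| Plain anchor | $0\le j\le m$ | $0$ | $0$ | $0$ | $0$ |
| Shifted anchor | $j=0$ | $\pm2e$ | $0$ | $0$ | $0$ |
| $I_j^\pm$ | $0\le j\le m$ | $\tanh(1)e_1$ | $e_1\mp b_j$ | $0$ | $\tanh1\mp\tanh U_j$ |
| $E_0$ | $j=0$ | $-e_2$ | $e_1+b_1$ | $0$ | $\tanh S_0-\tan\theta$ |
| $E_j$ | $0<j<m$ | $-e_1$ | $e_1+b_{j+1}$ | $e_1+b_0/2$ | $\tanh S_j-2/(1+e^{L_j})$ |
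| $E_m$ | $j=m$ | $-e_1$ | $0$ | $e_1+b_0/2$ | $-2/(1+e^{L_m})$ |

There are $(2+8+2+1)(m+1)$ samples.

### 4.3 Why the direction is slow

Near margin one, the anchors hold the attention average of the three vectors $t$, projected to the $(e_1,e_2)$ plane, close to the unit circle. This average can rotate with $u$ at no cost in margin, so $F_i\approx1+G_i\cos\theta$.

For small $\theta>0$, the remaining samples require $|U_j|\lesssim1$, $S_0\gtrsim\theta$ and $S_j\gtrsim e^{-L_j}$. Identity (4) then gives $L_1\lesssim1/\theta$ and $L_{j+1}\lesssim L_je^{L_j}$. The last sample loses about $e^{-L_m}$, so the best margin at angle $\theta$ is roughly $1-1/\exp_m(1/\theta)$.

The head climbs this very flat profile in the clock $\tau\asymp\log_2T$, which leads to $1/\theta\sim\log_m\tau$. Appendices B–D prove this for the full five-factor dynamics.

## 5 PART II: RATES FOR EVERY TRAINING SET

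**Theorem 5.1 (Universal rates).** *For any data and widths, every trajectory satisfying (A1), (A2) and (S1) obeys*

$$\|u(T)-u_\infty\|=O\Big(\frac1{\log_{ns+3}T}\Big),\qquad |\gamma_\infty-\gamma(T)|=o\Big(\frac1{\log_2T}\Big).$$

*The constants and the onset of these bounds may depend on the trajectory.*

**Corollary 5.2 (Sharpness).** *Let $k(n)$ be the least $k$ such that $\|u-u_\infty\|=O(1/\log_kT)$ for all trajectories as in Theorem 5.1 with $n$ samples of twelve tokens, in any dimension. For $n\ge26$,*

$$\lfloor n/13\rfloor+1\le k(n)\le12n+3.$$

*The margin bound cannot be replaced by $O((\log_2T)^{-1-\epsilon})$ for any $\epsilon>0$. Both statements also hold when only square $Q,K$ are allowed.*

*Proof.* Use Theorem 4.1 with $d_0=1$ and $m=\lfloor n/13\rfloor-1$. Repeat a plain anchor to reach $n$ samples, which does not affect its proof. Theorem 5.1 gives the upper bound. If the stronger margin bound held in this example, (2) would give $\gamma_\infty-\Psi=O(\tau^{-1-\epsilon})$. Applying (3) on dyadic intervals of $\tau$ would then give $\|u-u_\infty\|=O(\tau^{-\epsilon/2})$, a contradiction. □

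The construction relies on a rank constraint. A condition that lets $M$ move in every direction rules out the slow rates.

**Theorem 5.3 (Definite imbalance).** *Assume (A1), (A2) and (S1). If $d_0=d$ and the initial matrix $Q^\top Q-K^\top K$ is positive definite or negative definite, then there is $b>0$, depending on the trajectory, with*

$$\|u(T)-u_\infty\|=O\big((\log_2T)^{-b}\big).$$

The condition holds when $K=0$ and $Q$ is invertible, the form of initialization used in the experiments of [S].

**Proof mechanism.** If a gradient inequality with $k+1$ logarithms fails, it fails along a curve of nondegenerate minimizers. The functions on this curve generate a differential field with $k+1$ independent logarithmic scales. A potential containing only $k$ exponentials cannot supply that many. Under definite imbalance, we instead use the entries $e^{M_{ij}}$ as coordinates, and only power functions remain. Appendices E–F give the proofs.

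## 6 CONCLUSION

Under the low-loss hypotheses of [S], the classifier direction always converges at an iterated-logarithm rate. With twelve tokens per sample, the number of logarithms required in the worst case is proportional to the sample size. The margin gap remains $o(1/\log\log T)$, so a nearly optimal margin can coexist for a very long time with an inaccurate direction.

Our examples use exact algebraic relations among the tokens, and we make no claim about generic data. For square query and key matrices with indefinite Gram difference, it remains open whether the slow rates occur on a set of initializations of positive measure.

## REFERENCES

Anonymous. Maximum-margin classification with jointly trained softmax attention. Under review at ICLR 2027, 2026. Cited as [S].

P. Bégout, J. Bolte, and M. A. Jendoubi. On damped second-order gradient systems. *J. Differential Equations*, 2015.

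Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.

T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211, 2026.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.

A. Gabrielov. Relative closure and the complexity of Pfaffian elimination. In *Discrete and Computational Geometry*, Springer, 2003.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.

J.-M. Lion, C. Miller, and P. Speissegger. Differential equations over polynomially bounded o-minimal structures. *Proc. AMS*, 2003.

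K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 1994.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. Convergence and implicit bias of gradient flow on overparametrized linear networks. arXiv:2105.06351, 2021.

G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? *SIAM J. Optim.*, 2024.

N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. *NeurIPS*, 2020.

M. Rosenlicht. The rank of a Hardy field. *Trans. AMS*, 1983.

H. Sheen, S. Chen, T. Wang, and H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699, 2024.

G. Smorodinsky, S. Gimpelson, and I. Safran. On the rate of convergence of GD in non-linear neural networks: An adversarial robustness perspective. arXiv:2603.02095, 2026.

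D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023.

B. Vasudeva, P. Deora, and C. Thrampoulidis. Implicit bias and fast convergence rates for self-attention. *TMLR*, 2025.

N. Vorobjov. An exponential Łojasiewicz inequality for semi-Pfaffian sets. arXiv:2609.20361, 2026.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

## A DISSIPATION ESTIMATES

*Proof of Proposition 3.1.* The limits and the growth of $\tau$ are in [S, Theorems 4.1–4.4]. The bound on $A$ is [S, Lemma C.1]. The Gram differences are treated in [S, Lemma A.3 and the proof of Proposition B.2].

Let $\xi=(V,W,a)/\sqrt r$, let $g_\perp$ be the gradient of $\Psi$ along the sphere $\|\xi\|^2=3$, and set $\mathcal E=\|g_\perp\|^2+r\|\nabla_A\Psi\|^2$. Then $\Psi_\tau\gtrsim\mathcal E$ and $\|\xi_\tau\|\lesssim\|g_\perp\|$. For the flow these follow from [S, (19)–(20)], and for GD from [S, Lemma B.3 and (47)]. That lemma also bounds the increment of $\tau$ by $O(\eta\sqrt r\,e^{-\Psi(0)r^{3/2}})$, which is at most one for small $\eta$.

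By [S, Lemma A.1],

$$0\le\gamma\|v\|-\Psi r^{3/2}\le\log2n,\qquad \nabla(\Psi r^{3/2})=\kappa\sum_i\pi_i\nabla(y_ih_i^\top v),\quad1\le\kappa\le2.$$

Since $\|v\|\le r^{3/2}$, we get $\Psi\le\gamma$ and $\|v\|\asymp r^{3/2}$. Hence $\|u_\tau\|\lesssim\|\xi_\tau\|$ and $\|g_A\|\asymp\|\nabla_A\Psi\|$.

Put $w=Wa/r$, so that $\|w\|\asymp1$. The $V$ block of $g_\perp$ equals $\kappa\sum_i\pi_iy_ih_iw^\top$ minus a multiple of $V$. Multiplying by $w$ on the right and by $I-uu^\top$ on the left gives $\kappa\|w\|^2g_u$. This proves (1).

The bounded Gram differences give $\|a\|^2=r+O(1)$ and

$$\|v\|^2=\|W^\top Wa\|^2+O(r^2)=\|a\|^6+O(r^2)=r^3+O(r^2).$$

Thus $\gamma-\Psi\lesssim1/r$. Both losses satisfy $\pi_i\le2e^{-\|v\|(F_i-\gamma)}$, which gives the rest of (2). □

## B GEOMETRY OF THE CONSTRUCTION

This section concerns single parameter values with $d_0=1$. Put $\delta=1-\gamma$.

### B.1 What the anchors enforce

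For a sample with index $j$ and sign $\sigma$, let

$$z=\tfrac32\sigma\,e_1^\top Mc_j,\qquad x=c_j^\top Mc_j+\tfrac{\sqrt3}2\sigma\,e_2^\top Mc_j.$$

Up to a common shift, the three vectors $t$ have logits $z,x,-x$. Logits are linear in the token, so the attention distribution is a product over $t$ and the two signs. Therefore

$$F_i=\varrho\,\Gamma+\frac{2\sigma(c_j^\top u')\sinh x}{2\cosh x+e^z}+u^\top w_0+\sum_{l=1,2}(u^\top w_l)\tanh(\sigma w_l^\top Mc_j),\tag{5}$$

where

$$\Gamma=\frac{(\cosh x+2e^z)\cos\theta+\sqrt3\sinh x\sin\theta}{2\cosh x+e^z}.$$

The identity

$$(\cosh x+2e^z)^2+3\sinh^2x=(2\cosh x+e^z)^2+3(e^{2z}-1)$$

shows that $\Gamma\le1$ when $z\le0$. Some shifted anchor has both $z\le0$ and $u^\top w_0=-2\|u'\|_\infty$. Hence, for all $M$ and $u$,

$$\delta\ge\|u'\|_\infty\ge0.\tag{6}$$

For $|\theta|<\pi/3$, define $x_\theta$ by $\sinh x_\theta=\sqrt3\sin\theta/(2\cos\theta-1)$. Then $\cosh x_\theta=(2-\cos\theta)/(2\cos\theta-1)$. With $\zeta=x-x_\theta$, this gives

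$$1-\Gamma=(2\cos\theta-1)\,\frac{\cosh\zeta-e^z}{2\cosh x+e^z}.\tag{7}$$

We work in the region

$$\mathcal V=\big\{N:=1/\theta\ge N_0,\quad\delta\le1/\exp_m(N/2)\big\},$$

where $N_0$ is large. All asymptotic notation in Appendices B–C is uniform on $\mathcal V$ as $N\to\infty$. Put $B=\exp_{m-1}(2N)$. Then $B\ge2N$, and $B^p\delta\to0$ for each fixed $p$.

Write $\omega=(u',z)$, and define $P_i$ by

$$F_i=1+G_i\cos\theta-P_i.$$

A dot denotes the derivative along a variation of the parameters.

**Lemma B.1 (Error terms).** *On $\mathcal V$, the following hold for every sample.*

1. *$\omega=O(\delta)$, $\zeta=O(\sqrt\delta)$ and $P_i=O(\delta)$. In particular, $G_i\ge-O(\delta)$.*
2. *Suppose $\dot\omega=-\omega+O(\delta^{3/2})$, $\dot\zeta=-\zeta/2+O(\delta)$, and $\theta,L_j,S_j,U_j$ have velocities $O(\delta^{3/2})$. Then $\dot F_i=P_i+O(\delta^{3/2})$.*
3. *Suppose $\dot\omega=O(\delta)$, $\dot\zeta=O(\sqrt\delta)$, and $\dot Y=O(|Y|)$ for $Y\in\{\theta,L_j,S_j,U_j\}$. Then $\dot P_i=O(\delta)$.*

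*Proof.* By (5) and (6), each plain anchor has $\Gamma\ge1-2\delta$. Since $\cosh x\le2\cosh\zeta$ for small $\theta$, equation (7) gives

$$\log\cosh\zeta\le z+O(\delta).$$

The two signs $\sigma$ give opposite values of $z$. Thus $z=O(\delta)$ and $\zeta=O(\sqrt\delta)$.

Use (5) to regard $P_i$ as a function of $(\omega,\zeta)$ and the variables $Y$. By (7), both $P_i$ and $\partial_\zeta P_i$ vanish at $(\omega,\zeta)=0$ for all values of the other variables. The same is then true with $Y\partial_YP_i$ in place of $P_i$. Near $(\omega,\zeta)=0$, these functions have uniformly bounded derivatives in $(\omega,\zeta)$ through order three, because the derivatives of $\tanh$ decay exponentially.

Taylor's theorem now gives bounded coefficients $\alpha_i,\beta_i$ with

$$P_i=\alpha_i^\top\omega+\beta_i\zeta^2+O(\delta^{3/2}),\qquad Y\partial_YP_i=O(\delta),$$

$$\partial_\omega P_i=\alpha_i+O(\sqrt\delta),\qquad \partial_\zeta P_i=2\beta_i\zeta+O(\delta).$$

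The three claims follow, using $F_i\ge1-\delta$ for the first and boundedness of $\partial_YF_i$ for the second. □

### B.2 The margin available at a given angle

Let $\Pi$ be the orthogonal projection onto the span of the queries.

**Lemma B.2 (Tower bound).** *On $\mathcal V$, we have $\delta>0$ and*

$$\log_m(1/\delta)\le N+O(\log N).\tag{8}$$

*Moreover, $S_j\ge1/(3B)$ for $j<m$, the entries $L_1,\dots,L_m$ tend to $+\infty$ and are at most $B$, and $\|M\Pi\|=O(B^2)$.*

*Proof.* We apply $G_i\ge-O(\delta)$ to each sample. The samples $I_j^\pm$ give $|U_j|\le1+O(\delta)$. Since $\delta=o(\theta^3)$, the sample $E_0$ gives $S_0\ge\theta$. By (4), $|L_1|\le N+1$.

Suppose that $1\le j<m$ and $|L_j|\le\exp_{j-1}(N+O(\log N))$. Then $2/(1+e^{L_j})\ge e^{-|L_j|}\ge1/B\gg\delta$. The sample $E_j$ and (4) yield

$$S_j\ge\tfrac12e^{-|L_j|},\qquad |L_{j+1}|\le3|L_j|e^{|L_j|}\le\exp_j(N+O(\log N)).\tag{9}$$

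This completes the induction. The sample $E_m$ gives $2/(1+e^{L_m})=O(\delta)$, which proves $\delta>0$ and (8).

The last inequality also forces $L_m\to+\infty$. Reading (9) backwards gives $|L_j|\to\infty$ for $1\le j<m$. These $L_j$ are positive, because $2/(1+e^{L_j})\le\tanh S_j+O(\delta)\le1+O(\delta)$. Equation (4) now gives $|L_0|\ge\theta$.

Every row of $M$ has a bounded entry in some column $c_i$. For row $b_i$ this is $U_i$, and for rows $e_1,e_2,c_i$ it follows from Lemma B.1. By rank one, the entry of that row in column $c_j$ is $L_j/L_i=O(NB)$ times this entry. □

### B.3 Approximate stationarity makes the bound tight

**Lemma B.3 (Approximately stationary points).** *At a point of $\mathcal V$, suppose that*

$$\sum_i\pi_i(F_i-\gamma)\le\delta^3,\qquad \|A\|\,\|g_A\|\le\delta^2,\qquad \|g_u\|\le\theta.\tag{10}$$

*Then $\log_m(1/\delta)\ge N-2\log N$ and $\|g_u\|\ge\delta$.*

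*Proof.* Infinitesimal row and column operations on $M$ are induced by $\dot K=\Lambda K$ and $\dot Q=\Lambda'Q$. If $\Lambda,\Lambda'$ are bounded and $\dot u\perp u$, then

$$\Big|\sum_i\pi_i\dot F_i\Big|\le O(\delta^2)+\|g_u\|\,\|\dot u\|.\tag{11}$$

*Step 1: removing the error terms.* Keep $\theta$ fixed and set $\dot u'=-u'$. Scale row $e_1$ at rate $-1$ and row $e_2$ at rate $-1/2$. Scale each row $c_j$ so that $c_j^\top Mc_j$ has velocity $-(c_j^\top Mc_j-x_\theta)/2$. Since $x_\theta\asymp\theta$, this last rate is $O(N\sqrt\delta)=o(1)$.

Lemma B.1(2) and (11) give $\sum_i\pi_iP_i=o(\delta)$. By (10), $\sum_i\pi_i(1-F_i)=\delta+O(\delta^3)$. Hence

$$-\sum_i\pi_iG_i=(1+o(1))\delta.\tag{12}$$

*Step 2: balancing the weights.* Define

$$\mu_j=\big(\pi(I_j^+)-\pi(I_j^-)\big)U_j\operatorname{sech}^2U_j,$$

$$\kappa_j=\pi(E_j)S_j\operatorname{sech}^2S_j\quad(j<m),\qquad \lambda_j=\pi(E_j)\tfrac{L_j}2\operatorname{sech}^2\tfrac{L_j}2\quad(j>0),$$

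and $\kappa_m=\lambda_0=0$. By Lemma B.2, all $\kappa_j,\lambda_j$ are nonnegative.

Keep $u$ fixed. First scale column $c_j$ at rate $1$ and row $c_j$ at rate $-1$. Separately, for $j<m$, scale row $b_{j+1}$ at rate $1$. Lemma B.1(3) applies to both variations, so (11) gives

$$\mu_j=\kappa_j+\lambda_j+O(\delta),\qquad \kappa_j=\mu_{j+1}+O(\delta).\tag{13}$$

Call a sample *heavy* if $\pi_i\ge\delta^2$. By (10), a heavy sample has $|1-F_i|\le\delta$, and hence $G_i=O(\delta)$. In particular:

- If $I_j^\pm$ is heavy, then $U_j=\pm1+O(\delta)$, and $I_j^\mp$ is not heavy.
- If $E_0$ is heavy, then $S_0=\theta+O(\theta^3)$.
- If $E_j$ is heavy and $0<j<m$, then $S_j=(2+o(1))e^{-L_j}$.

Considering heavy and other samples separately, and using $S_j\ge1/(3B)$, we obtain

$$\pi(I_j^\pm)=O(|\mu_j|+\delta^2),\qquad \pi(E_j)=O(B\kappa_j+\delta^2)\quad(j<m).\tag{14}$$

We claim that

$$\lambda_m\ge\delta\sqrt{L_m}.\tag{15}$$

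Suppose not, so that $\lambda_m\le\delta B$. Descend from $j=m$ using (13), (14) and $\lambda_j=O(\pi(E_j))$. Every sample other than $E_m$ and the anchors then has weight $O(\delta B^{m+1})=o(1)$. Since $-G_i\le O(\delta)$, these samples contribute at most $o(\delta)$ to (12). The anchors contribute zero, and $E_m$ contributes $O(\lambda_m/L_m)=o(\delta)$. This contradicts (12).

*Step 3: evaluating the chain.* By (15), $\lambda_m/\delta\to\infty$. By (13), every $\mu_j$, and every $\kappa_j$ with $j<m$, is at least $\lambda_m-O(\delta)$. Thus $E_0,\dots,E_{m-1}$ are heavy, as is one sample of each pair $I_j^\pm$. Equation (4) gives

$$L_1=N+o(1),\qquad L_{j+1}=(\tfrac12+o(1))L_je^{L_j}\ge e^{L_j}.$$

Therefore $L_m\ge\exp_{m-1}(N-1)$. By (15), $\delta\le2\sqrt{L_m}\,e^{-L_m}$. This proves the first conclusion.

*Step 4: rotating the head.* Set $\dot\theta=\theta$, keep $u'$ fixed, and scale the rows $c_j$ so that every $\zeta$ is fixed. These rates are bounded. Lemma B.1(3) and (12) give

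$$\sum_i\pi_i\dot F_i=-\frac{\theta\,\pi(E_0)}{\cos\theta}+O(\delta).$$

Since $S_0\le2\theta$, we have $\theta\pi(E_0)\ge\kappa_0/2\gg\delta$. As $\|\dot u\|\le1$, equation (11) gives $\|g_u\|\ge\delta$. □

## C WIDER QUERY AND KEY MATRICES

For $d_0>1$, add basis vectors $c_j$ indexed by a new set $J$ of size $d_0-1$. Include the plain anchors with $j\in J$ and the shifted anchors with $e=c_j$.

For a basis vector $e\ne c_j$, call the entry $e^\top Mc_j$ *extra* if $j\in J$ or if $e=c_i$ for some $i\in J$. For each extra entry with $e\ne e_1$, add two anchors with index $j$, sign $\sigma=+1$, and

$$w_0=w_2=0,\qquad w_1=e_1\pm e,\qquad G_i=0.$$

The total number of samples is $O(dd_0)$.

**Lemma C.1.** *Equation (6) and Lemmas B.1–B.3 hold for this training set, with the extra entries appended to $\omega$.*

*Proof.* The bounds on $u',z,\zeta$ are proved as before. For an extra entry $Z$ with $e\ne e_1$, the two new scores are

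$$1+O(\delta)+(1+o(1))\tanh(\pm Z+O(\delta)).$$

Hence $Z=O(\delta)$. The Taylor argument of Lemma B.1 is unchanged.

The block $(c_i^\top Mc_j)_{i,j\in J}$ equals $x_\theta I+O(\sqrt\delta)$, so its inverse has norm $O(N)$. Take its Schur complement in the submatrix of $M$ formed by all query columns. The complement has rank at most one, and its entries differ from the corresponding entries of $M$ by $O(N\delta^2)$.

Rank one was used only in Lemma B.2 and Step 3. The inputs to those arguments were the bounds on $z,\zeta$ and the relations $G_i\ge-O(\delta)$ or $G_i=O(\delta)$. These also hold for the entries of the Schur complement. We apply both arguments to that matrix. The resulting estimates transfer to $M$ because $B^pN\delta^2\to0$ for every fixed $p$.

In Step 1, perform the same scalings, including those of the rows $c_j$ with $j\in J$. Every extra entry then has velocity $O(\delta)$. Add multiples of the rows indexed by $J$ to other rows, and multiples of the columns indexed by $J$ to columns $c_0,\dots,c_m$. The pivots are of order $1/N$, so coefficients $O(N\delta)$ give each extra entry $Z$ the velocity $-Z+O(N\delta^2)$. The other entries in query columns change their velocities by $O(N\delta^2)$. Thus Lemma B.1(2) applies.

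The scalings in Steps 2 and 4 give the extra entries velocity $O(\delta)$, as Lemma B.1(3) requires. □

## D THE SLOW TRAJECTORIES

*Proof of Theorem 4.1.* Put $\Delta=1-\Psi$. It is nonincreasing, and $\delta\le\Delta\le\delta+O(1/r)$ by (2). For a large integer $k$, call a parameter value *$k$-good* if

$$|N-k|<\tfrac14,\qquad \Delta<1/\exp_m(2k/3),\qquad r>\exp_m(16k).$$

**Initialization.** Fix a sufficiently large $k_0$. We require (A2) and $k_0$-goodness for both losses. We also require the two head Gram differences, $Q^\top\Pi Q-K^\top K$, and $(I-\Pi)Q$ to have norm less than one. These conditions are open, and they make the constants in (1)–(3) independent of $k_0$.

To see that they can be met, take $u'=0$ and $\theta=1/k_0$. Set $L_0=1$. For $j<m$, define $S_j$ by $G_{E_j}=0$ and put $L_{j+1}=L_j/S_j$. Let the first columns of $Q$ and $K$ be

$$\sum_{j=0}^mL_jc_j\qquad\text{and}\qquad\sqrt d\sum_{j=0}^m\frac{b_j+x_\theta c_j}{L_j},$$

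rescaled reciprocally to have equal norms. Let their remaining columns be $(\sqrt d\,x_\theta)^{1/2}c_j$ for $j\in J$.

These factors realize the chosen $L_j,S_j$, with $U_j=1$ and every $P_i=0$. Only $E_m$ has score below one. Since $L_m\ge\exp_{m-1}(k_0-1)$, we have $\delta\le2/\exp_m(k_0-1)$. A balanced rank-one head with direction $u$ and sufficiently large $r$ completes the initialization.

Training leaves $(I-\Pi)Q$ fixed, so $Q^\top\Pi Q-K^\top K$ stays bounded by Proposition 3.1. The identity

$$\|K^\top K\|^2+\|Q^\top\Pi Q\|^2=\|Q^\top\Pi Q-K^\top K\|^2+2d\|M\Pi\|^2$$

and Lemma B.2 give $\|A\|=O(B)$ whenever the trajectory is in $\mathcal V$.

**Each stage ends.** Suppose the trajectory is $k$-good at time $T_k$. Let $T_{k+1}\le\infty$ be its first subsequent exit from $k/2<N<k+1$.

By (3), $u$ moves by $O(e^{-k/3})$ over any later interval of $\tau$-length at most two. On such an interval starting within the stage, $N$ therefore changes by $o(1)$. This applies in particular to one GD step. The whole stage, including its endpoint, thus lies in $\mathcal V$.

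Equation (8) gives $2k/3\le N+O(\log N)$, which excludes an exit at the lower end. It also gives $1/\delta\le\exp_m(2k)$. Consequently, $r\ge\delta^{-8}$ and $\Delta\le2\delta$ throughout the stage.

Whenever $\mathcal E\le\theta^3$, equations (1)–(2) give

$$\sum_i\pi_i(F_i-\gamma)\lesssim\delta^8,\qquad \|A\|\,\|g_A\|\lesssim B\delta^4,\qquad \|g_u\|\lesssim\theta^{3/2}.$$

So (10) holds at such times, and Lemma B.3 gives $\mathcal E\gtrsim\delta^2$. This bound is immediate when $\mathcal E>\theta^3$. Hence, for both dynamics,

$$(1/\Delta)_\tau\ge\Psi_\tau/\Delta^2\gtrsim1.\tag{16}$$

As $1/\Delta\le\exp_m(2k)$ within the stage, $T_{k+1}$ is finite. At that time, $|N-(k+1)|<1/4$.

**Each stage is long.** Take an initial part of the stage with $\tau$-length between one and two. By (1), it contains a time $T^*$ with $\mathcal E\lesssim\Delta(T_k)=o(\theta^3)$. At this time $|N-k|<1/3$, and Lemma B.3 gives

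$$\Delta(T^*)\le2/\exp_m(k-3\log k).\tag{17}$$

Between $T^*$ and $T_{k+1}$, the direction moves a distance $\gtrsim k^{-2}$. By (3),

$$\tau(T_{k+1})\gtrsim k^{-4}\exp_m(k-3\log k),\qquad\text{so}\qquad\tau(T_{k+1})\ge\exp_m(k-8\log k).\tag{18}$$

Since $r=e^\tau$, equations (17)–(18) show that the trajectory is $(k+1)$-good at $T_{k+1}$. The induction continues, and by (18) its stages cover all times.

**The rate.** We have $N\to\infty$ and $\Delta\to0$. Thus $u_\infty=e_1$ and $\gamma_\infty=1$, which is optimal by (6).

On stage $k>k_0$, we have $N\le k+2$. Equation (18) for the preceding stage therefore gives $N\le(1+o(1))\log_m\tau$. Conversely, (16) and (8) give

$$\tau-\tau(0)\lesssim1/\Delta\le\exp_m(N+O(\log N)).$$

It follows that $N\sim\log_m\tau\sim\log_{m+2}T$. Finally, $\|u'\|=O(\delta)=o(\theta)$, so $\|u-e_1\|\sim1/N$. □

## E A GRADIENT INEQUALITY WITH A COUNTED NUMBER OF LOGARITHMS

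Here *definable* refers to the real exponential field, which is o-minimal (Wilkie, 1996). We use the standard consequences. Definable subsets of $\mathbb R$ are finite unions of points and intervals, definable choices exist, and definable functions of one variable are eventually differentiable and monotone. Their germs at $+\infty$ form an ordered differential field. Each germ is bounded by some $\exp_pt$ (van den Dries & Miller, 1994).

Ratios of these germs have limits in the extended reals. By l'Hôpital's rule, a relation $\sim$ or $\asymp$ between germs tending to zero, or to infinity, may therefore be differentiated.

**Lemma E.1 (Gradient inequality).** *Let $z_1,\dots,z_k$ be polynomials on $\mathbb R^D$, with $k\ge1$. Let $f$ be a quotient of polynomials in $x,e^{z_1(x)},\dots,e^{z_k(x)}$ whose denominator never vanishes. For rational $\nu>1$, put*

$$|\nabla f|_\nu^2=\sum_{i=1}^D(1+x_i^2)^\nu(\partial_if)^2,\qquad \varphi(\epsilon)=\frac1{\log_{k+1}(1/\epsilon)}.$$

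*There is $\epsilon_0>0$ such that $\varphi'(f)\,|\nabla f|_\nu\ge1$ at every point with $0<f<\epsilon_0$.*

*Proof.* Write $l_j=\log_jt$ and

$$\chi(t)=1/\varphi'(1/t)=l_1\cdots l_k\,l_{k+1}^2/t.$$

Suppose the conclusion fails. By o-minimality, there is a definable curve $y(t)$ with $f(y)=1/t$ and $|\nabla f(y)|_\nu<\chi$ for all large $t$.

*Step 1: a nondegenerate curve.* Choose $E=\exp_pt$ with $(1+\|y\|^2)/E=o(\chi^2)$. Consider the coercive function

$$\Phi_t(x)=|\nabla f(x)|_\nu^2+(tf(x)-1)^2+\|x-x^0\|^2/E.$$

Its critical points solve an equation $H_t(x)=x^0$, where $H_t$ does not depend on $x^0$ and $DH_t=(E/2)\nabla^2\Phi_t$. By Sard's theorem, for each $t$ and almost every $x^0$, all of them are nondegenerate. By Fubini's theorem, some fixed $x^0$ has this property for almost every $t$. The exceptional set of $t$ is definable, hence finite.

Let $x(t)$ be a definable choice of global minimizer. Comparison with $y(t)$ gives

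$$|\nabla f(x(t))|_\nu\le2\chi,\qquad f(x(t))\sim1/t.$$

Differentiating the second relation yields

$$\frac1{2t^2}\le|\nabla f(x(t))|_\nu\sum_i\frac{|x_i'|}{(1+x_i^2)^{\nu/2}}.$$

The sum is integrable at infinity, since each $x_i$ is eventually monotone and $\nu>1$. Put $G=t|\nabla f(x(t))|_\nu$. Then $1/(tG)$ is integrable, whereas $1/(tl_1\cdots l_{k+1})$ is not. Comparing these two germs, and using $G\le2t\chi$, gives

$$l_1\cdots l_k\,l_{k+1}\le G\le2l_1\cdots l_k\,l_{k+1}^2.\tag{19}$$

*Step 2: the field of the curve.* Let $\mathbb K_0=\mathbb R(t,\exp_1t,\dots,\exp_pt)$. Let $\mathbb K$ be generated over $\mathbb K_0$ by the germs $x_i$, $(1+x_i^2)^\nu$ and $e^{z_j(x)}$. It contains $G^2$. It is closed under differentiation because

$$x'=-(\nabla^2\Phi_t)^{-1}\partial_t\nabla\Phi_t.$$

We claim that its transcendence degree over $\mathbb K_0$ is at most $k$. This degree is the dimension of the $\mathbb K$-vector space of derivations $\mathcal D$ of $\mathbb K$ that vanish on $\mathbb K_0$. Consider the linear map

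$$\mathcal D\longmapsto\big(\mathcal De^{z_j(x)}-e^{z_j(x)}\mathcal Dz_j(x)\big)_{j\le k}\in\mathbb K^k.$$

A derivation in its kernel obeys the chain rule for the exponentials. It does so for the rational powers automatically. Applying it to $\nabla\Phi_t(x)=0$ gives $\nabla^2\Phi_t\,\mathcal Dx=0$. Hence $\mathcal Dx=0$ and $\mathcal D=0$. The map is injective, which proves the claim.

*Step 3: too many scales.* We construct $\lambda_j\in\mathbb K$ with $\lambda_j\asymp l_j$ for $j=1,\dots,k+1$. Given the earlier elements, set

$$G_j=G^2/(\lambda_1\cdots\lambda_{j-1})^2.$$

By (19), $\log G_j\asymp l_{j+1}$. Differentiating gives $G_j'/G_j\asymp1/(tl_1\cdots l_j)$. We may therefore take

$$\lambda_j=\frac{G_j}{t\,\lambda_1\cdots\lambda_{j-1}\,G_j'}\in\mathbb K.$$

The ratio of two distinct monomials in $\exp_pt,\dots,t,\lambda_1,\dots,\lambda_{k+1}$ tends to zero or infinity. Thus $\lambda_1,\dots,\lambda_{k+1}$ are algebraically independent over $\mathbb K_0$, contradicting Step 2. □

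## F PROOFS OF THE UPPER BOUNDS

Treat $u\in\mathbb R^d$ and $p\in\mathbb R^n$ as free variables, and define

$$f(A,u,p)=\sum_ip_i^2\Big(\frac{\gamma_\infty}2(1+\|u\|^2)-y_ih_i(A)^\top u\Big).$$

Along the trajectory, evaluate it at $p_i=\sqrt{\pi_i}$. Then $f=\gamma_\infty-\sum_i\pi_iF_i$. Direct differentiation and (2) give

$$\nabla_Af=-g_A,\qquad \nabla_uf=fu-g_u,\qquad \|\nabla_pf\|\le2|f|+O(1/r).\tag{20}$$

In this section, put

$$\Delta=\gamma_\infty-\Psi+r^{-1/2},\qquad R^2=\mathcal E+r^{-1/2}.$$

By (1), for both dynamics,

$$-\Delta_\tau\gtrsim R^2,\qquad \|u_\tau\|\lesssim R.\tag{21}$$

*Proof of Theorem 5.1.* Take $\varphi$ from Lemma E.1 with $k=ns$. We first show that, at all late times,

$$\varphi'(\Delta)R\gtrsim1.\tag{22}$$

If $\gamma_\infty-\Psi\le r^{-1/2}$, then $R^2\ge\Delta/2$, and (22) follows.

Otherwise, (2) gives $\Delta/3\le f\le\Delta$. The function $f$ contains only the $ns$ exponentials of the attention logits, so Lemma E.1 applies. Choose a rational $\nu$ with $1<\nu<1/(2\vartheta)$. Then $(1+\|A\|^2)^\nu\lesssim r$, and (1) and (20) give

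$$1/\varphi'(f)\le|\nabla f|_\nu\lesssim R+f.$$

Since $f\varphi'(f)\to0$ and $\varphi'(f)\asymp\varphi'(\Delta)$, this proves (22).

The function $\varphi$ is increasing and concave near zero. Hence, also for difference quotients,

$$-\big(\varphi(\Delta)\big)_\tau\ge-\varphi'(\Delta)\Delta_\tau\gtrsim R\gtrsim\|u_\tau\|.$$

Integrating or summing gives $\|u-u_\infty\|\lesssim\varphi(\Delta)$. Equations (21)–(22) also give

$$(1/\Delta)_\tau\gtrsim\big(\Delta\varphi'(\Delta)\big)^{-2}\longrightarrow\infty,$$

so $\Delta=o(1/\tau)$. Both conclusions follow from (2) and $\tau\sim\frac23\log_2T$. □

*Proof of Theorem 5.3.* For a small enough step, the Gram difference stays uniformly definite. One of the square matrices $Q,K$ therefore has its least singular value bounded below. Regard $f$ as a function of $(M,u,p)$. Since $\nabla_Kf=(\nabla_Mf)Q/\sqrt d$ and $\nabla_Qf=(\nabla_Mf)^\top K/\sqrt d$,

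$$\|\nabla_Mf\|\lesssim\|g_A\|\lesssim r^{-1/2}R\le R^2.$$

By (20), the residual

$$\mathcal R=\|\nabla_Mf\|^{1/2}+\|\nabla_{u,p}f\|$$

thus satisfies $\mathcal R\lesssim R+|f|$ along the trajectory.

In the coordinates $Y_{ij}=e^{M_{ij}}$, both $f$ and $\mathcal R$ are definable in the real field with all real power functions. This structure is o-minimal, and each nonzero definable germ at $0^+$ is asymptotic to a constant times a power (Miller, 1994). By l'Hôpital's rule, the logarithmic derivative of such a germ at $\epsilon$ is $O(1/\epsilon)$.

We claim that for some $b\in(0,1/2]$,

$$\mathcal R\gtrsim f^{1-b}\qquad\text{whenever }\|u\|=\|p\|=1\text{ and }f>0\text{ is small}.\tag{23}$$

If the level sets $\{f=\epsilon,\ \|u\|=\|p\|=1\}$ are empty for all small $\epsilon>0$, there is nothing to prove. Otherwise they are nonempty for all small $\epsilon$. Choose a definable curve in them on which $\mathcal R$ is within $\epsilon$ of its infimum over the level set.

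Along this curve, $dM/d\epsilon=O(1/\epsilon)$. The bounded coordinates converge at a power rate, so $d(u,p)/d\epsilon=O(\epsilon^{b-1})$ for some $b\in(0,1/2]$. Therefore

$$1=\frac{df}{d\epsilon}\lesssim\frac{\mathcal R^2}\epsilon+\mathcal R\,\epsilon^{b-1}.$$

Thus $\mathcal R\gtrsim\epsilon^{1-b}$ on the curve. Since $\epsilon=o(\epsilon^{1-b})$, the infimum obeys the same bound, which proves (23).

The two cases in the preceding proof now give (22) with $\varphi(\epsilon)=\epsilon^b$. The rest of that proof yields $\Delta=o(1/\tau)$ and $\|u-u_\infty\|\lesssim\Delta^b=O((\log_2T)^{-b})$. □
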